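# Minimal Moving Averages for Compactly Supported Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random fields with compactly supported covariance kernels are commonly simulated by passing white noise through compactly supported filters. We ask how many independent noises this takes. For every compactly supported isotropic kernel in $\mathbb R^d$, $d\ge2$, the answer is $1$, $2$ or $d$, and it can be read from the Laplace transform of the kernel. In the generalized hypergeometric class of Emery, Porcu and Bevilacqua, Euclid's hats need one noise and Wendland kernels need two. Hole effects of even order need at most two, whereas those of odd order need $d$. We also determine when $p$ independent copies of a field can be obtained from only $p$ noises, and the exact number of terms in Rudin's decomposition of a radial positive definite function. For a hole effect of odd order $k$, the best covariance error attainable with fewer than $d$ noises and filters of radius $R$ has exact order $R^{-d-2k}$.

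## 1. Introduction

Moving averages of white noise are a standard way to construct and simulate random fields (Oliver, 1995; Chilès and Delfiner, 2012). The spherical model, for instance, is obtained by averaging one noise over a ball. Emery, Porcu and Bevilacqua (2025) placed this model in a class $\mathcal H$ that also contains the Askey and Wendland kernels, and in which an integer $k$ governs hole effects. This paper determines what replaces the ball construction in the rest of the class.

### 1.1 Features of Interest

**Locality.** A compactly supported filter makes each value of the field depend on nearby noise only. Separate regions can then be simulated in parallel, and a realization can be updated locally.

**Number of noises.** One noise suffices for any field with a spectral density if the filter may have unbounded support. Under locality, several may be needed.

**Hole effects.** In the class $\mathcal H$, a hole effect of order $k$ comes from a factor $\|\omega\|^{2k}$ in the spectral density. The number of noises turns out to depend on the parity of $k$.

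### 1.2 Challenges and Contribution

On the line, a compactly supported positive definite function is a convolution square with half the support (Boas and Kac, 1945). In $\mathbb R^d$, Rudin (1970) wrote smooth radial ones as sums of at most countably many complex convolution squares. Efimov (2012) extended this to continuous functions and real squares for $d\ge3$.

The closest work is by Ehm, Gneiting and Richards (2004). They characterized the radial kernels that are a single, possibly complex, square, and showed that nonnegative kernels have radial roots. Our statements on single roots, and the two-noise construction that splits such a root into real and imaginary parts, are essentially theirs. For a recent use of single roots, see Berdysheva, Ramabulana and Révész (2026).

We know of no earlier determination of the number of squares when one is not enough. We find this number for all compactly supported isotropic kernels, with real and with complex filters. We then treat several copies of a field, and approximate filters.

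Several ingredients are borrowed. The identity $\|\omega\|^2=\sum\omega_j^2$ is used by Rudin, and Schweiger (2022) uses a bounded number of squares in finite-range decompositions. Dai, Lam and Peng (1980) applied the Borsuk–Ulam theorem to sums of squares, and the type IV bound in Theorem 4 is an analytic counterpart of a theorem of Cassels (1964). Tensoring with octonion multiplication adapts a device of Adams, Lax and Phillips (1965). Read (2017) found related topological restrictions on compactly supported Wannier functions.

### 1.3 How to Read this Paper

Readers interested in a particular model can go to Table 1. Section 2 gives the background and Section 3 the main results. Section 4 covers special cases, Section 5 approximate filters, and Section 6 consequences for native spaces and simulation. Section 7 concludes. Proofs are in Appendices A to C.

## 2. Background

### 2.1 Notation

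- The dimension is $d\ge2$, and $\mathbb S^{d-1}$ is the unit sphere of $\mathbb R^d$.
- For $z,w\in\mathbb C^d$, $z\cdot w=\sum z_jw_j$, without conjugation.
- $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$ and $\tilde g(x)=g(-x)^*$, where $^*$ is the conjugate transpose.
- An entire function is *real* if its Taylor coefficients are real.
- $f_1\asymp f_2$ means $cf_2\le f_1\le Cf_2$ for positive constants $c,C$. Hermitian matrices are compared in the semidefinite order.
- $\Phi_d^a$ is the set of nonzero, continuous, radial, positive definite functions $K:\mathbb R^d\to\mathbb R$ that vanish for $\|x\|\ge a$.

### 2.2 Random Fields, Filters and Laplace Transforms

A *filter* is a compactly supported $g\in L^2(\mathbb R^d;\mathbb R^{p\times m})$. If $W$ is a vector of $m$ independent Gaussian white noises, the field $g*W$ has covariance $g*\tilde g$. Its $p$ components are independent with covariance $K$ exactly when
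$$g*\tilde g=K I_p.\tag{1}$$
Let $m_p(K)$ be the least $m$ for which such a filter exists, with no bound imposed on its radius.

For $K\in\Phi_d^a$, radial symmetry gives a real entire function $\Lambda$ with
$$\int K(x)e^{-z\cdot x}dx=\Lambda(z\cdot z),\qquad z\in\mathbb C^d .$$
The function $\hat K(\omega)=\Lambda(-\|\omega\|^2)$ is nonnegative and integrable, and
$$|\Lambda(s^2)|\le Ce^{a|\operatorname{Re}s|},\qquad s\in\mathbb C.\tag{2}$$
With $G(z)=\int g(x)e^{-z\cdot x}dx$, equation (1) becomes
$$G(z)G(-z)^\top=\Lambda(z\cdot z)I_p.\tag{3}$$

Positive definiteness fixes the sign of $\Lambda$ on the negative half-line only. We say that $K$ is of

- **type I** if $\Lambda$ is the square of a real entire function;
- **type II** if $\Lambda\ge0$ on $(0,\infty)$ and $K$ is not of type I;
- **type III** if $\Lambda\le0$ on $(0,\infty)$;
- **type IV** if $\Lambda$ takes both signs on $(0,\infty)$.

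Kernels of types III and IV necessarily take negative values.

### 2.3 The Class $\mathcal H$

Let $\theta=(a,\alpha,\beta,\gamma,d,k)$, where $a,\alpha,\beta,\gamma>0$, the integer $k$ is nonnegative, and

- (A.1) $\alpha>d/2+k$;
- (A.2) $2(\beta-\alpha)(\gamma-\alpha)\ge\alpha$;
- (A.3) $2(\beta+\gamma)\ge6\alpha+1$.

These conditions imply $\beta,\gamma>\alpha$. By Theorems 1 and 2 of Emery et al. (2025), with their continuation when $\alpha-d/2-k$ is an integer, there is a kernel $\mathcal H_\theta\in\Phi_d^a$ with
$$\widehat{\mathcal H}_\theta(\omega)=\kappa\|\omega\|^{2k}F(a\|\omega\|),\qquad F(x)={}_1F_2(\alpha;\beta,\gamma;-x^2/4),\quad\kappa>0.\tag{4}$$
We call $\theta$ *Euclidean* if $\{\beta,\gamma\}=\{\alpha+\frac12,2\alpha\}$. For $k=0$, these parameters give Euclid's hat and its upgraded versions.

### 2.4 Sums of Squares and Odd Maps

A *$[d,p,m]$ formula* is a real $p\times m$ matrix $M(z)$, linear in $z\in\mathbb R^d$, such that $M(z)M(z)^\top=(z\cdot z)I_p$. The least possible $m$ is written $d*p$. Computing it is the Hurwitz problem (Shapiro, 2000).

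Put $\delta_n=2^{\varphi(n)}$, where $\varphi(n)$ counts the integers $1\le j\le n-1$ congruent to $0,1,2$ or $4$ modulo $8$. Then $\delta_{n+8}=16\delta_n$.

Let $\xi$ be the tautological line bundle on $\mathbb{RP}^{n-1}$. An odd continuous map from $\mathbb S^{n-1}$ to the real $p\times m$ matrices of rank $p$ is the same as $p$ everywhere independent sections of $m\xi$. We use four classical results.

- **(T.1)** (Borsuk, 1933.) An odd continuous map $\mathbb S^{n-1}\to\mathbb R^m\setminus\{0\}$ requires $m\ge n$. If $m=n$, its degree is odd.
- **(T.2)** (Hurwitz–Radon; see Shapiro, 2000.) An $[n,p,p]$ formula exists if $\delta_n$ divides $p$.
- **(T.3)** (Adams, 1962, Theorem 7.4.) If $p\xi$ is trivial on $\mathbb{RP}^{n-1}$, then $\delta_n$ divides $p$. This applies whenever there is an odd continuous map $\mathbb S^{n-1}\to GL_p(\mathbb R)$.
- **(T.4)** (Sanderson, 1964.) For $m>n$, the bundle $m\xi$ has $n$ everywhere independent sections if and only if $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{m-1}$.

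## 3. The Number of White Noises

### 3.1 Establishing the Count

**Theorem 1** (One field). *For $K\in\Phi_d^a$,*
$$m_1(K)=\begin{cases}1&\text{for type I},\\2&\text{for type II},\\d&\text{for types III and IV}.\end{cases}$$
*The minimum is attained by a filter supported in the ball of radius $a/2$.* ∎

Thus, if two noises are not enough, neither are $d-1$, however long the filters.

**Theorem 2** (Generalized hypergeometric kernels). *If $k$ is odd, $\mathcal H_\theta$ is of type III and needs exactly $d$ noises. If $k$ is even, it is of type I when $\theta$ is Euclidean and of type II otherwise.* ∎

Simulation studies call for many independent copies of a field. At least $p$ noises are needed for $p$ copies. The next result says when $p$ are enough.

**Theorem 3** (Several fields). *Let $K\in\Phi_d^a$. Then $m_p(K)=p$ if and only if $p$ is a multiple of*
$$\pi(K)=\begin{cases}1&\text{for type I},\\2&\text{for type II},\\\delta_d&\text{for type III},\\2\delta_{d-1}&\text{for type IV}.\end{cases}$$
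*In that case a filter supported in the ball of radius $a/2$ suffices.* ∎

For $d=2,\dots,10$, the type III values are $2,4,4,8,8,8,8,16,32$, and the type IV values are $2,4,8,8,16,16,16,16,32$. They differ exactly when $d\equiv0,4,6,7\pmod 8$.

**Table 1.** Noise counts for models from the class $\mathcal H$.

| Model | Type | $m_1$ | $\pi$ |
|---|---|---|---|
| Euclid's hat; circular ($d=2$); spherical, cubic, penta ($d=3$) | I | $1$ | $1$ |
| Askey; ordinary and generalized Wendland | II | $2$ | $2$ |
| Hole effect Askey and Wendland, $k$ even | II | $2$ | $2$ |
| Any $\mathcal H_\theta$ with $k$ odd | III | $d$ | $\delta_d$ |
| Nested model of Proposition 3 | IV | $d$ | $2\delta_{d-1}$ |

### 3.2 Complex Filters

Let $\ell(K)$ be the least number of compactly supported $g_j\in L^2(\mathbb R^d;\mathbb C)$ with $K=\sum_jg_j*\tilde g_j$. This is the setting of Rudin's theorem.

**Theorem 4** (Length of Rudin's decomposition). *For $K\in\Phi_d^a$,*
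$$\ell(K)=\begin{cases}1&\text{for types I and II},\\\lceil d/2\rceil&\text{for type III},\\\lfloor d/2\rfloor+1&\text{for type IV}.\end{cases}$$
*The minimum is attained with supports in the ball of radius $a/2$.* ∎

## 4. Special Cases through Exact Filters

**Proposition 1** (Any number of copies). *For type I, $m_p=p$. For type II, and for types III and IV when $d=2$, $m_p=2\lceil p/2\rceil$. For types III and IV when $d=3$,*
$$m_p=\begin{cases}p+2&\text{if }p\equiv1\pmod4,\\4\lceil p/4\rceil&\text{otherwise}.\end{cases}$$
∎

As an illustration, take $d=3$, $k=1$ and $\theta$ Euclidean. Let $\psi(x)=c(1-4\|x\|^2/a^2)_+^{\alpha-2}$ with a suitable constant $c$. Put $Y_j=\psi*W_j$ for $j=0,\dots,3$, and $Y=(Y_1,Y_2,Y_3)$. Then $\operatorname{div}Y$ has covariance $\mathcal H_\theta$ and uses three noises. The fourth noise gives three further independent copies, namely the components of $\nabla Y_0+\operatorname{curl}Y$.

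**Proposition 2** (First-order hole effect). *If $k=1$, then $d*p\le m_p(\mathcal H_\theta)\le (d*p)+1$. The lower bound is attained if $p$ is even, if $d*p$ is even, or if $\theta$ is Euclidean.* ∎

For $k=1$ and Euclidean $\theta$, finding all the numbers $m_p$ is therefore equivalent to the Hurwitz problem.

**Proposition 3** (Nested model). *Let $\theta_0$ and $\theta_1$ have $k=0$ and $k=1$, with all other parameters equal. For all $w_0,w_1>0$, the kernel $w_0\mathcal H_{\theta_0}+w_1\mathcal H_{\theta_1}$ is of type IV.* ∎

## 5. Approximation through Long Filters

One may try to compensate for missing noises with a longer filter. Define
$$\mathcal E_m(R)=\inf_g\|\mathcal H_\theta-g*\tilde g\|_\infty ,$$
where $g$ ranges over the $1\times m$ filters supported in the ball of radius $R$. By Theorem 1, $\mathcal E_d(a/2)=0$.

**Theorem 5** (Error with too few noises). *If $k$ is even, then $\mathcal E_1(R)=O(R^{-N})$ for every $N$. If $k$ is odd and $1\le m<d$, then*
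$$\mathcal E_m(R)\asymp R^{-d-2k}\qquad(R\to\infty).$$
∎

For odd $k$, one noise thus achieves the same order of error as $d-1$ noises.

## 6. Consequences under the Class $\mathcal H$

**1. Native spaces.** Assume that (A.3) is strict. Then $F>0$ on $\mathbb R$ (Cho, Chung and Yun, 2020), and
$$\widehat{\mathcal H}_\theta(\omega)\asymp\|\omega\|^{2k}(1+\|\omega\|)^{-2\alpha}.\tag{5}$$
For $k\ge1$, the zero at the origin makes the native space a proper subspace of $H^{\alpha-k}(\mathbb R^d)$. The norm equivalence in Theorem 3 of Emery et al. (2025) therefore requires $k=0$.

Let $n_p$ be the least $m$ for which a $p\times m$ filter satisfies $\hat g\hat g^*\asymp\widehat{\mathcal H}_\theta I_p$. This asks only that $g*\tilde g$ and $\mathcal H_\theta I_p$ have the same native space, with equivalent norms.

**Proposition 4.** *Assume that (A.3) is strict.*

*(i) If $k$ is even, then $n_p=p$.*

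*(ii) If $k$ is odd, then $n_1=d$, and $n_p=p$ if and only if $\delta_d$ divides $p$.*

*(iii) If $d\notin\{2,4,8\}$, there is $k_0(d)$ such that, for odd $k\ge k_0(d)$, $n_d-1$ is the least dimension of a Euclidean space in which $\mathbb{RP}^{d-1}$ immerses.* ∎

Passing to another kernel with the same native space, even an anisotropic one, cannot remove the need for $d$ noises.

**2. Grids and nugget effects.** Let $k$ be odd, sample the field on $\eta\mathbb Z^d$, and add a nugget of fixed variance $v$. As $\eta\to0$,
$$\eta^d\Big(v+\sum_{n\in\mathbb Z^d}\mathcal H_\theta(\eta n)e^{-\eta u\cdot n}\Big)\longrightarrow\Lambda(1)<0,$$
uniformly in $u\in\mathbb S^{d-1}$. The proof of Lemma 3 then applies to discrete filters. On every sufficiently fine grid, an exact finite moving average needs at least $d$ independent arrays of noise.

**3. Globally supported limits.** The hole effect Matérn and Gaussian kernels have spectral densities of order $\|\omega\|^{2k}$ at the origin. For odd $k$, Lemma 5 and (T.1) show that at least $d$ noises are needed whenever the real weight function satisfies $\int(1+\|x\|)^k\|g(x)\|dx<\infty$.

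## 7. Concluding Remarks

For compactly supported isotropic kernels, the four types determine the number of noises for one field, the number of complex convolution squares, and the values of $p$ for which $p$ copies need only $p$ noises. We have not determined $m_p$ for every $p$ when $d\ge4$, a question that contains the Hurwitz problem. Anisotropic kernels, and the numerical computation of the minimal filters, are also left open.

## Appendix A. A Construction of the Filters

Call a real entire function $P$ *admissible* if $|P(t)|\le C_\varepsilon e^{(a/2+\varepsilon)|t|^{1/2}}$ for every $\varepsilon>0$.

**Lemma 1.** *Let $K\in\Phi_d^a$.*

*(i) $\Lambda(t)=A(t)^2-tB(t)^2$ with $A,B$ admissible.*

*(ii) $\Lambda=P^2+Q^2$ for types I and II, and $\Lambda=-t(P^2+Q^2)$ for type III, with $P,Q$ admissible. One can take $Q=0$ if every nonzero zero of $\Lambda$ has even multiplicity.*

*Proof.* (i) The function $f(x)=\Lambda(-x^2)$ has exponential type at most $a$, and is bounded and nonnegative on $\mathbb R$. By Akhiezer's theorem (Boas, 1954, Section 7.5), $f(x)=\phi(x)\overline{\phi(\bar x)}$, where $\phi$ has type at most $a/2$ and no zeros in the open lower half-plane.

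Since $f$ is real and even, $\phi$ and $\phi^\sharp(x)=\overline{\phi(-\bar x)}$ have the same zeros. Hadamard's theorem gives $\phi^\sharp=e^{bx+c}\phi$. As $|\phi^\sharp|=|\phi|$ on both coordinate axes, $b=0$ and $|e^c|=1$. After multiplying $\phi$ by a unimodular constant, we have $\phi^\sharp=\phi$.

Then $s\mapsto\phi(is)$ is real entire, so $\phi(is)=A(s^2)+sB(s^2)$ with $A,B$ admissible. The identity $\Lambda(s^2)=\phi(is)\phi(-is)$ proves (i).

(ii) Put $\Lambda_1=\Lambda$ for types I and II. For type III, $\Lambda(0)=0$, and we put $\Lambda_1=-\Lambda/t$. In each case $\Lambda_1$ is nonnegative on $\mathbb R$ and satisfies (2). Its order is at most $1/2$, so
$$\Lambda_1(t)=c\,t^{2n}\prod_j(1-t/t_j),\qquad c>0.$$
Let $E(t)=\sqrt c\,t^n\prod'(1-t/t_j)$, where the product retains the zeros in the upper half-plane and half of each real zero. Then $E$ has order at most $1/2$, and $|E|^2=\Lambda_1$ on $\mathbb R$.

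By (2), $E(s^2)e^{-as/2}$ is bounded on the imaginary axis and on the positive real axis. Its order is at most $1$, so the Phragmén–Lindelöf principle bounds it in both right quadrants. By evenness, $|E(s^2)|\le Ce^{a|s|/2}$ everywhere. Write $E=P+iQ$ with $P,Q$ real entire.

If all multiplicities are even, retain half of every zero instead. The same estimate applies, and $E$ is real. ∎

In matrix formulas, $A,B,P,Q$ are evaluated at $z\cdot z$.

**Lemma 2.** *Suppose that $G$ satisfies (3), and that its entries are finite sums of real polynomials in $z$ times admissible functions of $z\cdot z$. Then $G$ is the Laplace transform of a filter supported in the ball of radius $a/2$.*

*Proof.* For real $\omega$, $G(-i\omega)=\overline{G(i\omega)}$. By (3), the squared moduli of the entries of $G(i\omega)$ sum to $p\hat K(\omega)$, which is integrable. The entries are $O(e^{(a/2+\varepsilon)\|z\|})$ for every $\varepsilon>0$. The Paley–Wiener theorem gives the support, and the conjugation symmetry makes the filter real. ∎

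## Appendix B. Obstructions and Analytical Estimates

**Lemma 3.** *If $K$ is of type III or IV and a $p\times m$ filter satisfies (1), there is an odd continuous map from $\mathbb S^{d-1}$ to the real $p\times m$ matrices of rank $p$.*

*Proof.* Choose $r>0$ with $\Lambda(r^2)<0$. The matrices $G_\pm(u)=\frac12\{G(ru)\pm G(-ru)\}$ are real. The symmetric part of (3) reads
$$G_+G_+^\top-G_-G_-^\top=\Lambda(r^2)I_p .$$
Hence $G_-G_-^\top$ is positive definite, and $G_-$ is the required map. ∎

**Lemma 4.** *If $p$ is odd and a $p\times p$ filter satisfies (1), every zero $t_0\ne0$ of $\Lambda$ has even multiplicity.*

*Proof.* The function $D=\det G$ satisfies $D(z)D(-z)=\Lambda(z\cdot z)^p$. The gradient of $z\cdot z-t_0$ does not vanish on its zero set $\mathcal Q$. This complex manifold is homeomorphic to the tangent bundle of $\mathbb S^{d-1}$, so it is connected.

Write $D=(z\cdot z-t_0)^nD_1$, with $D_1$ entire and not identically zero on $\mathcal Q$. By the identity theorem, $D_1(z)D_1(-z)$ is not identically zero on $\mathcal Q$. Thus $p$ times the multiplicity of $t_0$ equals $2n$. ∎

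**Lemma 5.** *Let $v:\mathbb R^d\to\mathbb C^{p\times m}$ be of class $C^k$, with $v(-\omega)=\overline{v(\omega)}$ and $vv^*\asymp\|\omega\|^{2k}I_p$ near $0$. Then $v(\omega)=i^kM(\omega)+o(\|\omega\|^k)$, where $M$ is a real homogeneous polynomial matrix of degree $k$ that has rank $p$ on $\mathbb S^{d-1}$.*

*Proof.* The upper bound removes the Taylor terms of degree less than $k$. The symmetry makes the term of degree $k$ equal to $i^k$ times a real matrix $M$. The lower bound gives $MM^\top\ge cI_p$ on the sphere. ∎

**Lemma 6.** *The function $F$ in (4) is $O(|x|^{-2\alpha})$ on $\mathbb R$. If $\theta$ is Euclidean, then $F(x)={}_0F_1(;\alpha+\frac12;-x^2/16)^2$. Otherwise, $F(x)\asymp x^{-2\alpha}$ for large positive $x$, and $F$ has a simple zero in $\mathbb C\setminus\{0\}$.*

*Proof.* The Euclidean case is the classical product formula for Bessel functions (Olver et al., 2010, Section 16.12). In general, put
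$$\sigma=\beta+\gamma-\alpha-\tfrac12,\qquad c_1=\frac1{\Gamma(\beta-\alpha)\Gamma(\gamma-\alpha)},\qquad c_2=\frac1{\Gamma(\frac12)\Gamma(\alpha)}.$$
Uniformly as $x\to\infty$ in $|\arg x|\le\pi/4$ (Olver et al., 2010, Section 16.11),
$$\frac{F(x)}{\Gamma(\beta)\Gamma(\gamma)}=c_1\Big(\frac x2\Big)^{-2\alpha}(1+o(1))+\frac{c_2}2\Big(\frac x2\Big)^{-\sigma}\sum_\pm e^{\pm i(x-\pi\sigma/2)}(1+o(1)).\tag{6}$$
By (A.3), $\varepsilon=\sigma-2\alpha\ge0$, which gives the upper bound.

Now let $\theta$ be non-Euclidean. If $\varepsilon=0$, the numbers $b=\beta-\alpha$ and $b'=\gamma-\alpha$ sum to $\alpha+\frac12$. By (A.2), $(b-\frac12)(b-\alpha)=\frac\alpha2-bb'\le0$. The endpoints $b=\frac12$ and $b=\alpha$ are the Euclidean cases, so $\frac12<b<\alpha$. Strict convexity of $\log\Gamma$ then gives $c_1>c_2$. The lower bound follows from (6), both for $\varepsilon=0$ and for $\varepsilon>0$.

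Finally, set $x_n=2\pi n+\pi\sigma/2+i\varepsilon\log(\pi n)$. By (6), locally uniformly in $w\in\mathbb C$,
$$\frac{(x_n/2)^{2\alpha}F(x_n+w)}{\Gamma(\beta)\Gamma(\gamma)}\longrightarrow\begin{cases}c_1+\frac12c_2e^{-iw},&\varepsilon>0,\\c_1+c_2\cos w,&\varepsilon=0.\end{cases}$$
Both limits have simple zeros, the second because $c_1>c_2>0$. By Hurwitz's theorem, $F$ has simple zeros of arbitrarily large modulus. ∎

## Appendix C. Proofs

Throughout, $J$ denotes a real skew-symmetric orthogonal matrix of even size. It satisfies $(PI+QJ)(PI+QJ)^\top=(P^2+Q^2)I$.

**Proof of Theorem 1.** By Lemmas 1 and 2, we may take $G=P$ for type I and $G=(P,Q)$ for type II. For types III and IV, take
$$G(z)=(A+z_1B,\;z_2B,\dots,z_dB).$$
Indeed, $G(z)G(-z)^\top=A^2-(z\cdot z)B^2$.

For type II, one noise would give $\Lambda=P^2$ by Lemmas 4 and 1(ii), a contradiction. For types III and IV, Lemma 3 and (T.1) give $m\ge d$. ∎

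**Proof of Theorem 2 and Proposition 3.** By (4),
$$\Lambda(t)=\kappa(-t)^k\,{}_1F_2(\alpha;\beta,\gamma;a^2t/4).$$
The series has positive coefficients, so $\Lambda$ has sign $(-1)^k$ on $(0,\infty)$. For even $k$, Lemma 6 shows that $\Lambda$ is a square exactly when $\theta$ is Euclidean.

For the nested model, $\kappa(-t)^k$ is replaced by $w_0\kappa_0-w_1\kappa_1t$, with $\kappa_0,\kappa_1>0$. This factor changes sign on $(0,\infty)$. ∎

**Proof of Theorem 3.** Comparing ranks in (3) gives $m_p\ge p$.

*Sufficiency.* We use Lemmas 1 and 2. Take $G=PI_p$ for type I and $G=PI_p+QJ$ for type II.

For type III, $p$ is even and (T.2) gives a $[d,p,p]$ formula $M$. Take $G=(PI_p+QJ)M(z)$.

For type IV, write $p=2q$ and $z=(z',z_d)$, and let $M$ be a $[d-1,q,q]$ formula. The matrix
$$\Sigma(z)=\begin{pmatrix}z_dI_q&M(z')\\M(z')^\top&-z_dI_q\end{pmatrix}$$
is symmetric, linear in $z$, and satisfies $\Sigma(z)^2=(z\cdot z)I_p$. Take $G=AI_p+B\Sigma(z)$.

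*Necessity for types II and III.* For type II, Lemmas 4 and 1(ii) exclude odd $p$. For type III, apply Lemma 3 and (T.3).

*Necessity for type IV.* Choose $r_0,r_1>0$ with $\Lambda(r_0^2)>0>\Lambda(r_1^2)$. The zeros of $s\mapsto\Lambda(s^2)$ are isolated, so some path $\zeta:[0,1]\to\mathbb C$ joins $r_0$ to $r_1$ and avoids them. Choose a continuous function $\lambda$ with
$$\lambda(\tau)^2=\Lambda(\zeta(\tau)^2).\tag{7}$$
Then $\lambda(0)$ is real and $\lambda(1)$ is purely imaginary.

Suppose that a $p\times p$ filter exists. For $u\in\mathbb S^{d-1}$, put $T_\tau(u)=G(\zeta(\tau)u)/\lambda(\tau)$. By (3), $T_\tau(-u)=(T_\tau(u)^\top)^{-1}$.

Let $U_\tau(u)$ be the unitary factor in the polar decomposition of $T_\tau(u)$. It is continuous in $(\tau,u)$. If $T=UH$ is a polar decomposition, so is $(T^\top)^{-1}=\overline U\,\overline H^{-1}$. Hence $U_\tau(-u)=\overline{U_\tau(u)}$. Moreover, $U_0$ is real and $U_1$ is purely imaginary.

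Write the unitary matrix $U_\tau(u)U_0(u)^\top$ as $X_\tau(u)+iY_\tau(u)$, with $X_\tau,Y_\tau$ real. Then $X_\tau$ is even in $u$, $Y_\tau$ is odd, and
$$X_0=I_p,\qquad Y_0=0,\qquad X_1=0.$$

Multiplication by imaginary octonions gives real $8\times8$ matrices $L(y)$, linear in $y\in\mathbb R^7$, with $L(y)^2=-\|y\|^2I_8$. For $y\in\mathbb S^6$, define
$$N(\tau,u,y)=X_\tau(u)\otimes L(y)-Y_\tau(u)\otimes I_8 .$$
This real matrix has three properties.

1. It is invertible. On the two eigenspaces of $I_p\otimes L(y)$, it acts through the matrices $\pm i(X_\tau\pm iY_\tau)$, which are unitary.
2. It satisfies $N(\tau,-u,-y)=-N(\tau,u,y)$.
3. It is independent of $u$ when $\tau=0$, and independent of $y$ when $\tau=1$.

By the third property, $N$ is a continuous function of
$$\big(u\sin\tfrac{\pi\tau}2,\;y\cos\tfrac{\pi\tau}2\big)\in\mathbb S^{d+6}.$$
We have obtained an odd map $\mathbb S^{d+6}\to GL_{8p}(\mathbb R)$. By (T.3), $\delta_{d+7}=16\delta_{d-1}$ divides $8p$. Thus $2\delta_{d-1}$ divides $p$. ∎

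**Proof of Theorem 4.** For the upper bounds, evaluate $A,B,P,Q$ at $-\|\omega\|^2$.

- For types I and II, take $\hat g=P+iQ$.
- For type III, take $\hat g_j=(P+iQ)(\omega_{2j-1}+i\omega_{2j})$ for $j\le\lceil d/2\rceil$, with $\omega_{d+1}=0$.
- For type IV, pair the $d+1$ real functions $A,\omega_1B,\dots,\omega_dB$ into real and imaginary parts, adding a zero function if necessary.

In each case $\sum|\hat g_j|^2=\hat K$, and the Paley–Wiener theorem gives the supports.

Conversely, take a decomposition with $\ell$ terms. The real and imaginary parts of the $\hat g_j$ on $\mathbb R^d$ extend to a real entire map $\Psi:\mathbb C^d\to\mathbb C^{2\ell}$ with $\Psi(w)\cdot\Psi(w)=\Lambda(-w\cdot w)$. For $r>0$, the map $u\mapsto\Psi(iru)$ on $\mathbb S^{d-1}$ has even real part and odd imaginary part, and
$$\|\operatorname{Re}\Psi(iru)\|^2-\|\operatorname{Im}\Psi(iru)\|^2=\Lambda(r^2).$$
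If $\Lambda(r^2)<0$, the imaginary part never vanishes, so $2\ell\ge d$ by (T.1).

It remains to exclude $2\ell=d$ for type IV. With the path in (7), put $v_\tau(u)=\Psi(i\zeta(\tau)u)/\lambda(\tau)$. Since $v_\tau\cdot v_\tau=1$, its real part never vanishes. Hence $\operatorname{Re}v_\tau$ is a homotopy of maps $\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}$, from an even map to an odd map. An even map factors through the double cover of $\mathbb{RP}^{d-1}$, so its degree is even. This contradicts (T.1). ∎

**Proof of Proposition 1.** Deleting a row gives $m_p\le m_{p+1}$, and block-diagonal filters give $m_{p+q}\le m_p+m_q$. We have $\delta_2=2\delta_1=2$ and $\delta_3=2\delta_2=4$. Theorems 1 and 3 now give all the upper bounds. They also give the lower bounds, except that $m=p+1$ must still be excluded for types III and IV when $d=3$ and $p\equiv1,2\pmod4$.

In that case, Lemma 3 would split $m\xi$ over $\mathbb{RP}^2$ into a trivial bundle and a line bundle. Its second Stiefel–Whitney class would vanish, so $\binom m2$ would be even. But $m\equiv2,3\pmod4$ makes $\binom m2$ odd. ∎

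**Proof of Proposition 2.** If $g$ satisfies (1), Lemma 5 gives $\hat g=iM+o(\|\omega\|)$ with $M$ linear. By (4), $MM^\top=\kappa\|\omega\|^2I_p$. Hence $m\ge d*p$.

Conversely, let $M$ be a $[d,p,m]$ formula, and write $\Lambda=-t(P^2+Q^2)$. Apply Lemma 2 to

- $G=(PI_p+QJ)M$ if $p$ is even;
- $G=M(PI_m+QJ)$ if $m$ is even;
- $G=PM$ if $\theta$ is Euclidean, in which case $Q=0$ is allowed.

In the remaining case, append a zero column to $M$ to make $m$ even. ∎

**Proof of Theorem 5.** *Lower bound.* Let $k$ be odd and $m<d$. If the bound fails, there are $R_n\to\infty$ and $1\times m$ filters $g_n$ of radius $R_n$ with
$$\|\mathcal H_\theta-g_n*\tilde g_n\|_\infty=o(R_n^{-d-2k}).$$
For large $n$, the difference is supported in the ball of radius $2R_n$. Its Fourier transform is therefore uniformly $o(R_n^{-2k})$.

The functions $v_n(x)=R_n^{d+k}g_n(R_nx)$ are supported in the unit ball and satisfy, uniformly in $\omega$,
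$$\|\hat v_n(\omega)\|^2=\kappa\|\omega\|^{2k}F(a\|\omega\|/R_n)+o(1).$$
As $F$ is bounded, $(v_n)$ is bounded in $H^{-k-d}(\mathbb R^d)$. A subsequence converges weakly to a real distribution $v$ supported in the closed unit ball. Because the supports lie in a fixed ball, the Fourier transforms converge pointwise. Thus $\hat v$ is smooth and $\|\hat v(\omega)\|^2=\kappa\|\omega\|^{2k}$. Lemma 5 and (T.1) give $m\ge d$, a contradiction.

*Upper bound.* It suffices to treat $m=1$. The real zeros of $F$ have even multiplicity, and $F(0)=1$. Hence $F=S^2$ on $\mathbb R$, with $S$ even and real analytic. We claim that
$$S^{(n)}(x)=O((1+|x|)^{-\alpha})\qquad\text{for every }n\ge0.\tag{8}$$
A bounded function of exponential type equals its convolution with a suitable Schwartz function, so its derivatives inherit any power decay. If $\theta$ is Euclidean, apply this to $S$. Otherwise apply it to $F$, and differentiate $S=\pm\sqrt F$ for large $|x|$, using the lower bound in Lemma 6. This proves (8).

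Define a real even function $g$ by $\hat g(\omega)=\sqrt\kappa\,\|\omega\|^kS(a\|\omega\|)$. Let $\chi$ be smooth and radial, equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$. We use the filter $g_R=g\chi(\cdot/R)$. With $\Delta=g-g_R$,
$$\|\mathcal H_\theta-g_R*\tilde g_R\|_\infty\le(2\pi)^{-d}\int\big(2|\hat g||\hat\Delta|+|\hat\Delta|^2\big).\tag{9}$$
By (8) and (A.1), every derivative of $\hat g$ is square integrable away from the origin.

If $k$ is even, $\hat g$ is also smooth at the origin. Then $\|x\|^Ng\in L^2$, and $\|\Delta\|_2=O(R^{-N})$ for all $N$. The claim follows from (9).

If $k$ is odd, write $g=g_1+g_2$ with $\hat g_1=\chi\hat g$, and put $\Delta_j=g_j\{1-\chi(\cdot/R)\}$. As before, $\|\Delta_2\|_2=O(R^{-N})$ for all $N$.

To estimate $g_1$, decompose $\hat g_1$ smoothly into shells $\|\omega\|\asymp2^{-j}$, $j\ge0$. After integration by parts, the $j$th shell contributes at most $C_N2^{-j(d+k+|\mu|)}(1+2^{-j}\|x\|)^{-N}$ to $|\partial^\mu g_1(x)|$. Summing over $j$ gives
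$$|\partial^\mu g_1(x)|\le C_\mu\|x\|^{-d-k-|\mu|}.$$
Consequently each derivative of $x\mapsto R^{d+k}\Delta_1(Rx)$ is bounded in $L^1$, uniformly in $R$. It follows that
$$|\hat\Delta_1(\omega)|\le C_NR^{-k}(1+R\|\omega\|)^{-N}.$$
Since $|\hat g(\omega)|\le C\|\omega\|^k$, both $\int|\hat g||\hat\Delta_1|$ and $\int|\hat\Delta_1|^2$ are $O(R^{-d-2k})$. The terms of (9) involving $\Delta_2$ are smaller, by the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 4.** Multiply the function with Fourier transform $(1+\|\omega\|^2)^{-\alpha/2}$ by a nonzero, real, smooth, compactly supported positive definite function. Call the product $b$. Then $\hat b$ is the convolution of $(1+\|\omega\|^2)^{-\alpha/2}$ with a nonzero nonnegative Schwartz function, so $\hat b\asymp(1+\|\omega\|)^{-\alpha}$.

Let $M$ be a real homogeneous $p\times m$ polynomial matrix of degree $k$, with rank $p$ on the sphere. By (5) and (A.1), $\hat g=i^kM\hat b$ defines a filter with $\hat g\hat g^*\asymp\widehat{\mathcal H}_\theta I_p$. Together with Lemma 5, this shows that $n_p$ is the least $m$ for which such an $M$ exists.

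For (i), take $M=\|\omega\|^kI_p$. For (ii), the lower bounds follow from (T.1) and (T.3), and the upper bounds from $n_p\le m_p$.

For (iii), any odd continuous matrix function on $\mathbb S^{d-1}$ is a uniform limit of odd polynomial ones, and full rank is an open condition. Multiplying the homogeneous parts by powers of $\|\omega\|^2$ makes an approximant homogeneous of any sufficiently large odd degree, without changing it on the sphere. Hence, for large odd $k$, $n_d$ is the least $m$ such that $m\xi$ has $d$ everywhere independent sections. If $d\notin\{2,4,8\}$, then $\delta_d$ does not divide $d$, so this $m$ exceeds $d$ by (T.3). The result follows from (T.4). ∎
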